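# Reachability and Model Checking of Code-Generating Programs with Boundedly Many Generations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-modifying pushdown systems (SM-PDSs) model recursive programs that replace their instructions by others taken from a finite list. They cannot model programs that create an unbounded amount of new code. We extend them with fresh code addresses, held in finitely many registers, and call the result generating pushdown systems (GPDSs). The generation of a fresh address is one more than the highest generation of the code on whose behalf it is allocated. We show that bounding generations by a constant $d$ makes verification decidable, with no bound on the stack, the size of the code, or the number of alternations between writing code and running it. For every fixed $d\ge0$, reachability and LTL model checking are $(2d+1)$-EXPTIME-complete, and CTL and $\mu$-calculus model checking are $(3d+2)$-EXPTIME-complete. It is also decidable whether all runs respect the bound. Reachability is undecidable without the bound, even if only the original code writes code. It is undecidable with a single generation if an instruction can load its own address into a register.

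## I. Introduction

A program that writes into executable memory can do two different things. It can overwrite an instruction with another one that is known in advance. It can also build new routines at new addresses, link them to older ones and run them. Unpackers, metamorphic engines and just-in-time compilers do the second.

Touili and Ye [1] introduced self-modifying pushdown systems (SM-PDSs) for the first kind of behaviour. Every rule that an SM-PDS will ever execute belongs to its description, so it is a succinct form of an ordinary pushdown system (PDS). Consider, however, the following program, where `emit` writes its argument at a fresh address and returns that address.

```
x := emit "ret"
while (*) { y := x;  x := emit "call f; jmp y" }
patch f so that it performs a;  call x
patch f so that it performs b;  call x
patch f so that it performs c;  call x
```

Its complete executions perform the sequences $a^nb^nc^n$. This set is not context-free, so no SM-PDS has these traces.

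In this paper, we determine how far exact pushdown analysis extends to such programs. We add address registers and an allocation instruction to SM-PDSs, and obtain *generating pushdown systems* (GPDSs). Addresses are abstract names, without arithmetic. New rules may mention any static address and any address held in a register. Generated code can therefore contain loops, recursion and calls to older or newer code. It can also patch and generate code itself.

The model is Turing-powerful, and we identify a parameter that controls its power. The original code has generation $0$. An address allocated on behalf of code of generation at most $\ell$, directly or through calls and jumps, has generation at most $\ell+1$. The program above needs one generation. So does a main loop that forever emits a routine, calls it and extends it, provided the routine triggers no allocation. For runs with at most $d$ generations, where $d$ is fixed, we prove:

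| Problem | Complexity |
|---|---|
| Reachability, LTL | $(2d+1)$-EXPTIME-complete |
| CTL, $\mu$-calculus | $(3d+2)$-EXPTIME-complete |

Each generation thus costs exactly two exponentials for linear-time properties and three for branching-time properties. SM-PDSs correspond to $d=0$. One can also decide whether the bound excludes any run. By trying $d=0,1,2,\dots$, we get an exact analysis that terminates on every GPDS whose generations are bounded.

**Outline.** Section II defines GPDSs and states the main theorem. Section III translates a small programming language into GPDSs. Section IV represents the generated code by a word. Sections V and VI prove the upper and lower bounds. Section VII gives the undecidability results.

**Related Work.** Algorithms for reachability, LTL and CTL on SM-PDSs are given in [1], [2], [3]. They extend the saturation method [4] and need a finite set of rules. Our bounds for $d=0$ agree with those known for recursive Boolean programs [7]. The contribution of this paper is the case $d\ge1$.

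Execution traces of packed programs have been divided into phases [8], waves [9] and layers [10]. Our generations adapt these notions to the call stack. Run-time code generation has been handled by program logics [11] and by over-approximation [12]. We know of no earlier exact decision procedure for a model combining recursion, patching and unbounded code generation. Bounding one parameter of runs follows the example of context bounding [17], and stratifying a store that holds code goes back at least to [16].

Self-modifying finite automata [13] create states through registers, but have no stack. Pushdown register automata [14] store names on the stack, but have a fixed program. Kobayashi [15] proves undecidability for several extensions of Boolean PCF, and gives a decidable fragment with Boolean references based on linear types. The counter encodings of Section VII are in the same spirit as his.

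The machines of Section IV keep positions of a word on a stack, like the invisible pebbles of [18]. In our setting the word grows during the run, and the machine reads what it has written. Removing one level at a time is familiar from iterated pushdown automata [19]. For those, games are one exponential harder than reachability [19], [20], whereas here the gap is $d+1$ exponentials. Our upper bounds use Walukiewicz's reduction of pushdown games [5] and Vardi's theorem on two-way automata [6]. Our lower bounds use nested counters in the style of Stockmeyer [21] and the guess-and-check technique of [22].

## II. Generating Pushdown Systems

### A. Definition

**Definition 1.** A GPDS is a tuple $\mathcal P=(P,\Gamma,X,\Delta)$ of finite sets of control points, static addresses, registers and named *templates*. A template has the form
$$r:\ \langle p,\alpha\rangle\xrightarrow{op}\langle p',\beta_1\cdots\beta_k\rangle,\qquad k\le2,\quad \alpha,\beta_j\in\Gamma\cup X.$$
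The operation $op$ is one of the following:

- a *patch* $(r_1,r_2)$, where each $r_i$ is the name of a template or the symbol $-$;
- an *assignment* $x:=\beta$, where $x\in X$ and $\beta\in\Gamma\cup X$;
- an *allocation* $x:=\mathsf{new}$.

We omit the patch $(-,-)$. A GPDS comes with initial data $p_0\in P$, $w_0\in\Gamma^*$, $\Delta_0\subseteq\Delta$ and $\nu_0:X\to\Gamma$.

An *address* is either an element of $\Gamma$, of generation $0$, or a pair $(i,g)$ of positive integers, of generation $g$. We write $\mathrm{gen}(a)$ for the generation of $a$. A valuation $\nu$ maps registers to addresses and is the identity on $\Gamma$. The *rule* $\nu(r)$ is obtained from the template $r$ by applying $\nu$ to $\alpha$ and the $\beta_j$ and dropping the name $r$. Its operation is unchanged.

A configuration is a tuple $(\langle p,w\rangle,\theta,\nu,n)$. The *phase* $\theta$ is a finite set of rules, and $n$ counts the allocations made so far. The stack $w$ is a word of *cells* $(a,\ell)$, where $a$ is an address and $\ell\in\mathbb N$ is a *level*. The initial configuration is $(\langle p_0,w_0\rangle,\nu_0(\Delta_0),\nu_0,0)$, with all levels $0$.

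Suppose the control point is $p$ and the top cell is $(a,\ell)$. A rule $\langle p,a\rangle\xrightarrow{op}\langle p',b_1\cdots b_k\rangle$ in $\theta$ gives a *step of level $\ell$*. The step moves to $p'$ and replaces the top cell by $(b_1,\ell_1)\cdots(b_k,\ell_k)$, where
$$\ell_j=\max\{\ell,\mathrm{gen}(b_j),\dots,\mathrm{gen}(b_k)\}.$$
It also executes $op$:

1. A patch $(r_1,r_2)$ requires $\nu(r_1)\in\theta$. It removes $\nu(r_1)$ from $\theta$ and then adds $\nu(r_2)$. A component $-$ is ignored.
2. An assignment $x:=\beta$ sets $\nu(x)$ to $\nu(\beta)$.
3. An allocation $x:=\mathsf{new}$ sets $\nu(x)$ to $(n+1,\ell+1)$ and increments $n$.

Levels and generations are bookkeeping and do not affect which steps are possible. A routine inherits the level of its caller, and the caller's own level is restored on return.

Let $\mathcal P_d$ be the transition system obtained by forbidding allocation steps of level at least $d$. All its reachable generations and levels are at most $d$. Patches and assignments remain unrestricted. We say that $\mathcal P$ has *depth at most $d$* if no reachable step is forbidden in $\mathcal P_d$. It is *deterministic* if every reachable configuration has at most one successor.

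**Example 1.** Take $r_0:\langle p,x\rangle\to\langle p,\epsilon\rangle$ and $r_1:\langle p,x\rangle\to\langle p,f\,y\rangle$, with $f\in\Gamma$. The program of the introduction executes $x:=\mathsf{new}$ and $(-,r_0)$. It then repeats $y:=x$, $x:=\mathsf{new}$ and $(-,r_1)$. Its phase grows without bound, but all its allocations have level $0$. So it has depth at most $1$.

### B. From SM-PDSs to GPDSs

An SM-PDS is essentially a GPDS without registers. Long right-hand sides are split as usual. A modifying rule of [1] ignores the stack, so we fire it on a dummy symbol pushed for that purpose, and we add a bottom symbol. This preserves reachability of control points, and the resulting GPDS has depth $0$.

### C. The verification problems

*Reachability* asks whether a given control point is reachable. In temporal formulas, atomic propositions are sets of control points. LTL is interpreted on the infinite runs from the initial configuration. CTL is viewed as a fragment of the $\mu$-calculus. Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPTIME is deterministic time $\exp_k(\mathrm{poly}(n))$.

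**Theorem 1.** *Fix $d\ge0$.*

1. *Reachability and LTL model checking for $\mathcal P_d$ are $(2d+1)$-EXPTIME-complete. Hardness holds for deterministic GPDSs of depth at most $d$.*
2. *CTL and $\mu$-calculus model checking for $\mathcal P_d$ are $(3d+2)$-EXPTIME-complete. Hardness holds for GPDSs of depth at most $d$ and a CTL formula that depends only on $d$.*
3. *Deciding whether a GPDS has depth at most $d$ is $(2d+1)$-EXPTIME-complete.*

## III. Modeling Code Generators with GPDSs

### A. Hook programs

A *hook program* consists of recursive *static* procedures over global and local variables with finite domains. In our uses, the domain sizes and the number of local variables are bounded by constants. There are also finitely many *hooks* and *patterns*.

A hook $f$ is an entry point that can be redirected. The call $f()$ runs its current target. Initially, this is a static procedure that returns $0$. The statement $f:=g$ gives $f$ the current target of $g$.

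A pattern $B[l_1,l_2]$ is a group of procedures, one of which is its entry. They may call each other, static procedures, hooks, and up to two *links* $l_1,l_2$. The statement $f:=B[g_1,g_2]$ creates a fresh copy of the pattern, called a *block*, and redirects $f$ to it. The links of the block are bound permanently to the targets that $g_1,g_2$ had before the statement. Thus links are resolved when a block is written, and hooks when it is run. A block is *active* if it has a frame on the stack.

### B. From hook programs to GPDSs

**Proposition 1.** *A hook program can be translated in polynomial time into a GPDS that simulates it, preserving determinism. The addresses of a new block have generation $\ell+1$, where $\ell$ is the highest generation of an active block, or $0$ if none is active.*

**Proof.** We use one stack cell per frame and a main control point $\mathit{run}$. An address encodes a statement and the values of the local variables. Parameters and results are passed in global variables.

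For a global variable $b$ we take distinct templates $r_{b,v}$, one for each value $v$. They mention no register and are never applicable. Exactly one of them is in the phase. The patch $(r_{b,u},r_{b,v})$ tests that $b=u$ and sets $b$ to $v$.

A hook $f$ has a static address $\hat f$, a register $x_f$ and a template $j_f:\langle\mathit{run},\hat f\rangle\to\langle\mathit{run},x_f\rangle$, whose current instance is in the phase. A call to $f$ pushes $\hat f$. To redirect $f$ to the address in $y$, execute $(j_f,-)$, $x_f:=y$ and $(-,j_f)$.

For a statement $f:=B[g_1,g_2]$, translate the body of $B$ into templates. Use one register for each of its addresses, and use $x_{g_i}$ for the link $l_i$. The statement allocates the registers of the body, adds the templates one by one, and redirects $f$.

By the definition of levels, the top cell has as its level the highest generation of an active block. All allocations for one block take place in the same frame, which gives the last claim. ∎

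## IV. Representing Unbounded Phases

Once an allocated address has left all registers, it can never return to one. The rules that mention it can still be executed, but they can no longer be changed. We record these rules in a word that only grows.

### A. History machines

For a word $h=\sigma_0\cdots\sigma_n$, let $h[i_0,\dots,i_k]$ be the word in which each position $i$ is annotated with its set of *marks* $\{j: i_j=i\}$. A *guard* is a nondeterministic finite automaton (NFA) $\mathcal A$ on marked words. When $h$ is understood, $\mathcal A(i_0,\dots,i_k)$ means that $\mathcal A$ accepts $h[i_0,\dots,i_k]$.

**Definition 2.** A *history machine of depth $d$* has finite sets of states $S$, stack symbols $Z$, letters $\Sigma$ and transitions, and maps $\mathrm{lev}:Z\to\{0,\dots,d\}$ and $\mathrm{gen}:\Sigma\to\{0,\dots,d\}$. A transition is a tuple
$$t=(s,z,\mathcal A,e,s',z_1\cdots z_k),\qquad k\le2,\quad e\in\Sigma\cup\{\epsilon\},$$
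where $\mathcal A$ is a guard and:

- **(H1)** $\mathrm{lev}(z)\le\mathrm{lev}(z_k)\le\dots\le\mathrm{lev}(z_1)$;
- **(H2)** if $e\ne\epsilon$, then $\mathrm{gen}(e)>\mathrm{lev}(z)$.

A configuration $(s,w,h)$ has a *history* $h=\sigma_0\cdots\sigma_n$ and a stack $w$ of cells $(z,i)$ with $0\le i\le n$. The transition $t$ allows the step
$$(s,(z,i_0)w,h)\Rightarrow(s',(z_1,i_1)\cdots(z_k,i_k)w,he)$$
if $\mathcal A(i_0,\dots,i_k)$ holds on $h$ and:

- **(H3)** $\mathrm{gen}(\sigma_{i_j})\le\mathrm{lev}(z_j)$ for $1\le j\le k$.

In the initial configuration, the history is one letter $\sigma_0$ of generation $0$, and all stack symbols have level $0$. The size of a machine is the length of its explicit description.

### B. From GPDSs to history machines

**Proposition 2.** *For fixed $d$, one can compute in time $2^{\mathrm{poly}(|\mathcal P|)}$ a history machine of depth $d$, with states labelled by control points, that is bisimilar to $\mathcal P_d$.*

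**Proof.** Take a set $K$ of $|X|+1$ *slots*, and let $V=\Gamma\cup K$. A *slot rule* is an instance $\pi(r)$ of a template under some map $\pi:X\to V$. There are at most $|\Delta||V|^3$ slot rules.

The states are the triples $(p,\pi,L)$, where $\pi:X\to V$ and $L$ is a set of slot rules. Initially $\pi=\nu_0$ and $L=\nu_0(\Delta_0)$. The stack symbols are the pairs $(v,\ell)\in V\times\{0,\dots,d\}$, of level $\ell$, and a bottom symbol that has no transitions. Besides $\sigma_0$, the letters are the triples $(\kappa,g,L')$ of a slot, a generation $g\in\{1,\dots,d\}$ and a set of slot rules.

Consider a history with $\sigma_i=(\kappa_i,g_i,L_i)$ for $1\le i\le n$. For $v\in\Gamma$, let $b_m(v)=0$ and $a_m(v)=v$. For a slot $v$ among $\kappa_1,\dots,\kappa_m$, let $b_m(v)$ be the last $i\le m$ with $\kappa_i=v$, and let $a_m(v)=(i,g_i)$. So $a_m(v)$ is the address in $v$ after $m$ allocations, and $a_m$ is injective. The state $(p,\pi,L)$ and this history encode
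$$\nu=a_n\circ\pi,\qquad \theta=a_n(L)\cup\bigcup_{m<n}a_m(L_{m+1}).$$
A cell $((v,\ell),i)$ encodes $(v,\ell)$ if $v\in\Gamma$ and $i=0$. It encodes $((i,g_i),\ell)$ if $v=\kappa_i$. No other cells will occur above the bottom symbol.

An operation at level $\ell$ is simulated as follows.

- A patch $(r_1,r_2)$ requires $\pi(r_1)\in L$, removes it from $L$ and adds $\pi(r_2)$.
- An assignment updates $\pi$.
- An allocation $x:=\mathsf{new}$ requires $\ell<d$. Let $\kappa$ be the first slot outside $\pi(X)$, and let $L'$ consist of the rules in $L$ that mention $\kappa$. Append $(\kappa,\ell+1,L')$, remove $L'$ from $L$, and set $\pi(x)=\kappa$.

Every rule in $a_m(L_{m+1})$ mentions the address that was evicted from $\kappa_{m+1}$, and this address is outside the range of $a_n$. Hence $\nu(r)\in\theta$ iff $\pi(r)\in L$, and patches are simulated exactly. An allocation leaves the encoded phase unchanged, as it should.

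We create a transition for each state $(p,\pi,L)$, level $\ell$, slot rule $\rho=\langle p,v_0\rangle\xrightarrow{op}\langle p',v_1\cdots v_k\rangle$ whose operation is enabled, and numbers $g'_1,\dots,g'_k\le d$. It moves to $p'$, simulates $op$, and replaces $(v_0,\ell)$ by the symbols $(v_j,\max\{\ell,g'_j,\dots,g'_k\})$. Its guard checks that $\mathrm{gen}(\sigma_{i_j})=g'_j$ for $j\ge1$, and that for some $m\le n$:

- $i_j=b_m(v_j)$ for $0\le j\le k$; and
- either $m=n$ and $\rho\in L$, or $m<n$ and $\rho\in L_{m+1}$.

An NFA with a constant number of states does this by guessing $m$. The guard holds exactly when some rule $a_m(\rho)$ of the encoded phase applies to the top cell and pushes the addresses at $i_1,\dots,i_k$. Conditions (H1)–(H3) hold by construction. So the encoding is a bisimulation. ∎

## V. Removing One Generation

A *history game* is a history machine whose states are divided between Eve and Adam, and whose transitions have priorities in a set $C=\{1,\dots,c_{\max}\}$. Here $c_{\max}\ge2$ is counted in the size. The owner of the state chooses a step, and loses if there is none. Eve wins an infinite play if the highest priority seen infinitely often is even. The game is *solitaire* if Eve owns every state and $C=\{1,2\}$. Two games are *equivalent* if they have the same winner from their initial configurations.

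**Theorem 2.** *From a history game of depth $d\ge1$ and size $N$, one can compute an equivalent history game of depth $d-1$ in time $\exp_3(\mathrm{poly}(N))$. For a solitaire game, the time is $\exp_2(\mathrm{poly}(N))$ and the result is solitaire.*

The idea is that the history is frozen while the top symbol has level $d$. What Eve can achieve during such a period is a regular property of the marked history, so a guard can replace the whole period. After this replacement, no cell points to a letter of generation $d$. These letters then matter only through their effect on the guards, which is a finite amount of information.

### A. Proof of Theorem 2

A *position system* is a finite set of variables with positive priorities, together with one equation $y(i_0)=\Phi_y$ for each variable. Each $\Phi_y$ is a positive Boolean combination of terms of the forms
$$\exists i_1\dots i_k\,\Big(\mathcal A(i_0,\dots,i_k)\wedge\bigwedge_{j=1}^k\varphi_j(i_j)\Big),\qquad
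\forall i_1\dots i_k\,\Big(\neg\mathcal A(i_0,\dots,i_k)\vee\bigvee_{j=1}^k\varphi_j(i_j)\Big),$$
where $k\le2$ and each $\varphi_j$ is a positive Boolean combination of variables. The constants true and false are allowed.

On a word $h$, the system defines a parity game played in rounds. From $(y,i)$, the players evaluate $\Phi_y$. Eve resolves $\exists$ and $\vee$, and Adam resolves $\forall$ and $\wedge$. The round ends at a truth value, which decides the play, or at a pair $(y',i')$, where the next round starts. We say that $y$ *holds at* $i$ if Eve wins from $(y,i)$.

Eve can force a round to end in a win or in a given set of pairs exactly when that set satisfies $\Phi_y$. So a round may be replaced by any finite acyclic game that computes the same monotone function of the pairs $(y',i')$.

We use the following theorem of Vardi [6], specialised to finite words with end markers. *From a two-way alternating parity automaton of size $M$, one can compute an equivalent NFA in time $2^{\mathrm{poly}(M)}$.* By dualising the automaton, the same holds for the complement.

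**Lemma 1.** *For a position system of size $M$ and a variable $y$, one can compute in time $2^{\mathrm{poly}(M)}$ NFAs for $\{h[i]: y\text{ holds at }i\}$ and for its complement.*

**Proof.** We build a two-way alternating parity automaton of polynomial size. It walks to the marked position and then plays the game. Its auxiliary states have priority $1$.

For an existential term, Eve chooses a transition $q\to q'$ of $\mathcal A$ on the current letter, with a set of marks $J\ni0$. She divides the other marks into $J_{\rm left}$ and $J_{\rm right}$. Adam may continue here with $\varphi_j$ for some $j\in J\setminus\{0\}$. Otherwise he sends the head left with $(q,J_{\rm left})$ or right with $(q',J_{\rm right})$.

At each letter to the left, Eve extends the run backwards by one transition, which may place some outstanding marks. Adam either continues with $\varphi_j$ for a mark $j$ just placed, or lets the walk go on. At the end marker, Eve wins iff the state is initial and no mark is outstanding. The walk to the right is symmetric, with final states.

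This subgame is acyclic. A strategy of Eve that does not lose inside it is precisely a tuple $i_1,\dots,i_k$ together with an accepting run of $\mathcal A$. The exits available to Adam are then the $\varphi_j(i_j)$. So the subgame computes the term. For a universal term, exchange the players. Vardi's theorem now applies. ∎

Fix a history game of depth $d$ and a history $h$. By (H1) and (H2), a transition from a symbol of level $d$ appends nothing and pushes only symbols of level $d$. For these symbols, (H3) is vacuous.

Let $u$ be a nonempty word of cells of level $d$. A play from $(s,u,h)$ that empties the stack has an *outcome* $(q,c)\in S\times C$, consisting of its last state and its highest priority. A *claim* is a set $R$ of outcomes. In the game $G_h(s,u,R)$, such a play is won by Eve iff its outcome is in $R$. Other plays are judged as before. Put
$$R{\uparrow}c=\{(q,c'):(q,\max(c,c'))\in R\}.$$
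Let $\mathcal R$ be the set of all claims. In the solitaire case, let it contain only the claims that mention at most one state, so that $|\mathcal R|\le3|S|+1$. In both cases $\mathcal R$ is closed under ${\uparrow}$.

**Lemma 2.** *One can construct a position system with variables $y^c_{s,z,R}$, for $c\in C$, $s\in S$, $\mathrm{lev}(z)=d$ and $R\in\mathcal R$, such that on every $h$, the variable $y^c_{s,z,R}$ holds at $i$ iff Eve wins $G_h(s,(z,i),R)$. Its size $M$ is $2^{\mathrm{poly}(N)}$, and $\mathrm{poly}(N)$ in the solitaire case.*

**Proof.** Give $y^c_{s,z,R}$ priority $c$. For a transition $t=(s,z,\mathcal A_t,\epsilon,s',z_1\cdots z_k)$ of priority $c$, define $\psi_{t,R}$ as follows. If $k=0$, it is the truth value of $(s',c)\in R$. If $k=1$, it is $y^c_{s',z_1,R\uparrow c}(i_1)$. If $k=2$, it is
$$\bigvee_{R'\in\mathcal R}\Big(y^c_{s',z_1,R'}(i_1)\wedge\bigwedge_{(q,c')\in R'}y^{\max(c,c')}_{q,z_2,R\uparrow\max(c,c')}(i_2)\Big).$$
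For every superscript, the right-hand side for $y_{s,z,R}$ is
$$\bigvee_t\exists i_1\dots i_k\,(\mathcal A_t\wedge\psi_{t,R})\qquad\text{or}\qquad\bigwedge_t\forall i_1\dots i_k\,(\neg\mathcal A_t\vee\psi_{t,R}),$$
according as $s$ belongs to Eve or to Adam. Here $t$ ranges over the transitions from $(s,z)$.

These equations describe Walukiewicz's finite game [5]. At a push, Eve makes a claim $R'$ for the upper cell. Adam either *enters* that cell, or *skips* it by choosing an outcome in $R'$. We recall why this is correct, since we restrict the claims in the solitaire case.

Suppose Eve has a winning strategy $f$ in $G_h$. In the finite game she maintains a play consistent with $f$. At a push, she claims the set of outcomes with which the upper cell can be popped under $f$. In the solitaire case this set has at most one element, so it lies in $\mathcal R$. If Adam skips, she extends her play by a segment with the chosen outcome. The current claim always contains every outcome that $f$ allows for the current cell, so she passes every test at a pop. An infinite play corresponds to an infinite play under $f$, with finite segments contracted to their highest priority. So she wins it.

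Conversely, suppose she has a winning strategy in the finite game. In $G_h$ she pretends, at each push, that Adam enters. If the upper cell is later popped, its outcome is in her claim, because she wins the pretended play. She then backs up and pretends that Adam skipped with this outcome. If the initial cell is popped, the outcome is in $R$ for the same reason. Along an infinite play of $G_h$, the pretended plays converge to an infinite play consistent with her strategy. This play is again a contraction of the real one, so she wins.

It remains to put the equations in the required form, which needs work only for $k=2$. For Eve, distribute $\exists$ over the disjunction. For Adam, use the identity
$$\bigvee_{R'}\Big(A_{R'}\wedge\bigwedge_{o\in R'}B_o\Big)\ \equiv\ \bigwedge_{U\subseteq S\times C}\Big(\bigvee_{R'\cap U=\emptyset}A_{R'}\vee\bigvee_{o\in U}B_o\Big)$$
and distribute $\forall$ over the conjunction. From left to right, the identity holds because a witness $R'$ either misses $U$ or meets it. From right to left, take $U=\{o:B_o\text{ is false}\}$. Solitaire games do not need this step, and the size bounds follow. ∎

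**Lemma 3.** *One can compute in time $2^{\mathrm{poly}(M+N)}$ an equivalent history game of depth $d$ with no stack symbol of level $d$. It is solitaire if the original game is.*

**Proof.** For two cells $u_1,u_2$ of level $d$, Eve wins $G_h(s,u_1u_2,R)$ iff there is $R'\in\mathcal R$ such that she wins $G_h(s,u_1,R')$ and wins $G_h(q,u_2,R{\uparrow}c)$ for all $(q,c)\in R'$. For one direction, let $R'$ be the set of outcomes of $u_1$ under her strategy. For the other, compose the strategies. So, for one cell or two, the winning claims are determined by the values of the variables of Lemma 2 at the positions of the cells.

Delete the symbols of level $d$ and the transitions from them. Add a symbol $\sharp$ of level $d-1$. Consider a transition $t=(s,z,\mathcal A,e,s',z_1\cdots z_k)$ with $\mathrm{lev}(z)<d$ that pushes a symbol of level $d$. By (H1), the symbols of level $d$ form a prefix $z_1\cdots z_m$. Replace $t$ by the transitions
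$$(s,z,\mathcal A_{t,F},e,[F],\sharp\,z_{m+1}\cdots z_k),\qquad F\subseteq\mathcal R,$$
with the priority of $t$. The guard places $\sharp$ at position $0$. It says that there are $i_1,\dots,i_m$ such that $\mathcal A(i_0,\dots,i_k)$ holds on $h$ and
$$F=\{R\in\mathcal R:\text{Eve wins }G_{he}(s',(z_1,i_1)\cdots(z_m,i_m),R)\}.$$
The NFA guesses $i_1,\dots,i_m$ and the values of all variables there. It checks them with a product of $\mathcal A$ and at most $2M$ automata from Lemma 1. For the latter, the extra letter $e$ is absorbed into the final states. This gives the stated bound.

The new state $[F]$ belongs to Eve. With priority $1$ and without changing the stack, she moves to a new state $\langle R\rangle$ with $R\in F$. In the solitaire case we keep only the states $\langle R\rangle$ with $|R|\le1$. For each $(q,c)\in R$, the state $\langle R\rangle$ has a transition of priority $c$ that pops $\sharp$ and enters $q$. It belongs to Adam if $|R|\ge2$, and to Eve otherwise. The state $\langle\emptyset\rangle$ has a loop of priority $2$.

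Each step by $t$ determines a new step, and each new step has witnesses $i_1,\dots,i_m$ that give a step by $t$. Suppose Eve wins the old game. At $[F]$, she chooses the set $R$ of outcomes with which her strategy allows the $m$ cells to be popped. She wins the plays in which they are never popped, so $R\in F$. When an outcome is selected, she extends her simulated play by a segment that realises it.

Suppose instead that she wins the new game and chooses $R$ at $[F]$. In the old game she follows a winning strategy for the claim $R$. Either she wins without the $m$ cells being popped, or they are popped with an outcome in $R$, and she resumes the simulation from that outcome. In both directions, contracting finite segments preserves the highest priority seen infinitely often. ∎

**Lemma 4.** *From a history game of depth $d\ge1$ and size $N'$ with no stack symbol of level $d$, one can compute in time $2^{\mathrm{poly}(N')}$ an equivalent history game of depth $d-1$. It is solitaire if the original game is.*

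**Proof.** By (H3), no reachable step marks a letter of generation $d$. Let $Q$ be the disjoint union of the state sets of all guards. An unmarked word $u$ induces a transition relation $\delta_u\subseteq Q\times Q$. Write a history as
$$h=\tau_0u_1\tau_1\cdots u_r\tau_ru_{r+1},$$
where the $\tau_i$ are its letters of generation less than $d$. Encode it by the history
$$(\mathrm{id},\tau_0)(\delta_{u_1},\tau_1)\cdots(\delta_{u_r},\tau_r),$$
and keep $\delta=\delta_{u_{r+1}}$ in the state. A letter $(\delta',\tau)$ has the generation of $\tau$.

Appending a letter $e$ of generation $d$ now only replaces $\delta$ by $\delta$ followed by $\delta_e$. Appending any other letter $e$ appends $(\delta,e)$ and resets $\delta$ to the identity. A guard reads $(\delta',\tau)$ by following $\delta'$ and then a transition on $\tau$ with the given marks. It accepts in the states from which $\delta$ leads to an old final state.

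After renumbering positions, the steps of the two games correspond exactly, with the same owners and priorities. There are $2^{|Q|^2}$ relations, which gives the bound. ∎

Applying Lemma 3 and then Lemma 4, with the bounds on $M$ from Lemma 2, proves Theorem 2. ∎

### B. The upper bounds of Theorem 1

Start from the machine of Proposition 2. Each problem becomes a history game of depth $d$ and exponential size.

- For reachability, add a loop of priority $2$ at the target states, and give every other transition priority $1$.
- To test the depth, restore the forbidden allocation transitions, let them append nothing, and direct them to a new target state.
- For LTL, take the product with a Büchi automaton for the negated formula.
- For the $\mu$-calculus, take the usual model-checking parity game. Its Boolean and fixpoint moves keep the top cell, which exists because of the bottom symbol.

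The first three games are solitaire. Apply Theorem 2 $d$ times. For an input of length $n$, this gives a game of depth $0$ and size $\exp_{2d+1}(\mathrm{poly}(n))$ in the solitaire case, and $\exp_{3d+1}(\mathrm{poly}(n))$ in general.

At depth $0$, (H2) forbids appending, so we have an ordinary pushdown game. The solitaire case is Büchi emptiness, which takes polynomial time [4]. Pushdown parity games take exponential time [5]. All the upper bounds follow. ∎

## VI. Lower Bounds

We use hook programs. A *counter of range $N$* is a variable over $\mathbb Z_N$ with the operations $x:=0$, $x:=y$ and $x:=x\pm1$, and the test $x=0$. These are implemented by static procedures.

We build counters in *tiers* $d+1,d,\dots,1$. The main program is tier $0$. Tier $d+1$ uses $m$ Boolean variables per counter and has range $2^m$. Each tier $j\in\{1,\dots,d\}$ implements a constant number of counters. It has its own hooks and patterns, and uses four private counters $t,u,v,w$ of tier $j+1$. Its code has constant size.

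The following discipline will be evident from the code. Code of tier $j$ calls only code of tier $j$ and counter operations of tier $j+1$. A block of tier $j$ never calls, even indirectly, code that creates a block of tier $j$. So when a block of tier $j$ is created, all active blocks have smaller tiers. By Proposition 1 and induction, it has generation at most $j$. Hence the programs have depth at most $d$.

### A. Two exponentials per generation

**Lemma 5.** *If tier $j+1$ has range $N$, then tier $j$ can be implemented with range $2^{2^N}$ by deterministic code.*

**Proof.** We first implement *words*, which are counters of range $2^N$. For $b\in\{0,1\}$, take the pattern

```
Bit_b[next]:  t := t+1;  if t = 0 then return b else return next()
```

A word with bits $b_0,\dots,b_{N-1}$ is a hook whose target is a chain of $N$ such blocks, with $b_{N-1}$ outermost. When called with $t=i$, the chain returns $b_i$ from its $(N-i)$-th block. The innermost link is never called.

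Copying a word is a hook assignment. The other updates of a word $f$ make one *pass*:

```
u := 0
repeat  t := u;  b := f();  compute the new bit b';
        acc := Bit_b'[acc];  u := u+1
until u = 0
f := acc
```

A local carry or borrow bit suffices to compute $b'$. The zero test reads the bits in the same way.

Next we implement *tables*, which have one bit for each value of a word. Let $Q$ be a word, and take the pattern

```
Entry_b[key,next]:
   eq := true;  v := 0
   repeat  t := v;  b1 := key();  t := v;  b2 := Q();
           eq := eq and (b1 = b2);  v := v+1
   until v = 0
   if eq then return b else return next()
```

The link `key` is fixed when the block is written, whereas the hook $Q$ is resolved when it runs. A table is a chain with one entry for each of the $2^N$ keys. Calling it returns its bit number $Q$, and creates no block of tier $j$.

A pass over a table uses $Q$ as its loop counter. It reads `b := f()` and executes `acc' := Entry_b'[Q,acc']`, with a separate accumulator. This gives all the operations on numbers of $2^N$ bits. ∎

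**Proof of hardness in Theorem 1(1) and (3).** Tier $1$ has range $N=\exp_{2d+1}(m)$. Fix a deterministic one-tape machine that runs in time $\exp_{2d+1}(\mathrm{poly}(n))$. Assume that it never moves left of cell $0$, and that it finally stays on cell $0$ in a halting state. Choose $m=\mathrm{poly}(n)$ so that $N-2$ exceeds both $n$ and the running time.

On a circular tape $\mathbb Z_N$, the content of a cell, including the state if the head is there, is a function $\delta$ of three cells at the previous time. With counters $\tau$ and $x$, the following procedure returns the content of cell $x$ at time $\tau$ and restores both counters.

```
Cell():  if τ = 0 then return the initial content of cell x
         τ := τ-1;  x := x-1;  a := Cell()
         x := x+1;  b := Cell();  x := x+1;  c := Cell()
         x := x-1;  τ := τ+1;  return δ(a,b,c)
```

The initial content is found by decrementing a copy of $x$ at most $n$ times. The main program calls `Cell` with $\tau=N-1$ and $x=0$. It enters the control point $\mathit{goal}$ iff the result carries the accepting state. The program is deterministic, has polynomial size and has depth at most $d$. This proves hardness of reachability.

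For LTL, add a loop at $\mathit{goal}$ and use $\mathsf G\neg\mathit{goal}$. For (3), let $\mathit{goal}$ call a procedure that creates a block and calls it, where the block calls that procedure again. The depth then exceeds $d$ iff $\mathit{goal}$ is reachable. Both claims follow because deterministic time classes are closed under complement. ∎

### B. Three exponentials per generation

We temporarily add stack inspection to the language. A call in tier $j$ may carry a label $c$ from a fixed finite set, written `f()^c`. While the call is in progress, the caller's frame is *$j$-labelled* with $c$. Number the $j$-labelled frames from the top, starting at $0$. For $0\le j\le d$, the expression $\mathsf{peek}_j$ returns the label of frame number $t$, where $t$ is the counter of tier $j+1$ used by tier $j$.

**Lemma 6.** *If tier $j+1$ has range $N$, then with $\mathsf{peek}_j$, tier $j$ can be implemented with range $\exp_3(N)$.*

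**Proof.** Keep words and tables, and add a flag `mode`, normally $0$. When the flag is $1$, `Entry` obtains `b2` from $\mathsf{peek}_j$ instead of `Q()`. A table then returns its bit for the word spelled by the top $N$ labels. This allows a block to compare two tables without creating any word:

```
Dir_b[key,next]:
   mode := 1;  w := 0;  eq := Same();  mode := 0
   if eq then return b else return next()

   Same():  for c in {0,1} do
               w := w+1
               if w = 0 then r_c := (key()^c = Q'()^c)
                        else r_c := Same()^c
               w := w-1
            return r_0 and r_1
```

Here `Same` belongs to the pattern, `key` is a link to a table, and $Q'$ is a hook holding a table. The counter $w$ wraps to $0$ at recursion depth $N$. The two tables are then called above exactly $N$ labelled frames of `Same`, and every sequence of $N$ labels occurs. So `Same` returns true iff the tables are equal.

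A chain with one `Dir` block for each of the $2^{2^N}$ table values therefore returns its bit number $Q'$. Passes with loop counter $Q'$ and a third accumulator implement the operations as before. ∎

**Proof of hardness in Theorem 1(2).** Tier $1$ now has range $N=\exp_{3d+1}(m)$. By [23], every language in $(3d+2)$-EXPTIME is accepted by an alternating machine in space $\exp_{3d+1}(\mathrm{poly}(n))$. We may assume that it has one tape and binary branching, and that all its computations halt. Choose $m$ so that its configurations fit into words of length $N-1$ ending in a separator $\#$.

The main program keeps the current branch of the computation on the stack, with one symbol per $0$-labelled frame. Using a counter, it first pushes $\#$ and the initial configuration, records the initial state in a global variable $q$, and calls `Eval`.

When a symbol of a successor is about to be pushed, the three symbols that determine it are in frames $N-1$, $N-2$ and $N-3$. These indices are obtained by decrementing $0$. Let $\delta_c$ be the local transition function for the choice $c$, with separators copied unchanged.

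```
Eval():   s := q;  if s is halting then return (s is accepting)
          r_0 := Next(0);  r_1 := Next(1)
          if s is existential then return r_0 or r_1
                              else return r_0 and r_1

Next(c):  a := δ_c(labels of frames N-1, N-2, N-3)
          if a carries a state then store that state in q
          if a = # then return Eval()^a else return Next(c)^a
```

The program enters $\mathit{goal}$ iff the first call to `Eval` returns true, that is, iff the machine accepts.

It remains to remove $\mathsf{peek}_j$. The program guesses the answer, stores it in a global variable reserved for $j$, and enters a control point $\mathit{claim}_j$. From there, one step *continues* with the guessed answer. Another step starts a *check* by entering $\mathit{unwind}_j$.

At $\mathit{unwind}_j$, every address that is not a $j$-labelled return address is popped. A $j$-labelled one jumps to a static handler for its label. If $t\ne0$, the handler decrements $t$, pops its own cell and goes back to $\mathit{unwind}_j$. If $t=0$, it stops, and it stops in the control point $\mathit{ok}_j$ iff the label equals the guess. The rules needed at generated addresses are written together with their blocks.

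When a check starts, no operation of tier $j+1$ is in progress. A handler inherits the level of a frame of tier at most $j$, and calls only operations of tier $j+1$. So the depth is at most $d$ on all runs, whatever the guesses.

For $j=d+1,\dots,0$, define the CTL formula
$$\Psi_j(p)=\mathsf E\Big[\Big(\bigwedge_{i=j}^{d}\big(\mathit{claim}_i\to\mathsf{EX}(\mathit{unwind}_i\wedge\Psi_{i+1}(\mathit{ok}_i))\big)\Big)\ \mathsf U\ p\Big].$$
Call a run *honest* if every guess with which it has continued was correct. We show by downward induction on $j$ that, at a $\mathit{claim}_j$ configuration reached honestly, $\mathsf{EX}(\mathit{unwind}_j\wedge\Psi_{j+1}(\mathit{ok}_j))$ holds iff the current guess is correct.

The check uses $\mathsf{peek}_i$ only for $i>j$. A path that starts a check of such a peek never reaches $\mathit{ok}_j$. So a witness for $\Psi_{j+1}(\mathit{ok}_j)$ must continue at every peek. By the induction hypothesis, applied successively along the path, such a path satisfies the left side of the until iff all its guesses are correct. There is exactly one maximal path of this kind, and it executes the check faithfully. It reaches $\mathit{ok}_j$ iff the guess under examination is correct.

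The same argument shows that the initial configuration satisfies $\Psi_0(\mathit{goal})$ iff the program with exact peeks reaches $\mathit{goal}$. The formula depends only on $d$. This completes the proof of Theorem 1. ∎

## VII. Limits of Decidability

One might count only the generation of the instruction that writes the code, and ignore its callers. One might also let running code recover its own address. Either change loses decidability.

**Theorem 3.** *Reachability is undecidable for:*

1. *GPDSs of unrestricted depth in which only rules of the initial phase perform allocations, assignments or nontrivial patches;*
2. *GPDSs of depth at most $1$ extended with an operation $x:=\mathsf{top}$, which loads the address of the cell to which the rule is applied.*

**Proof.** In both cases we simulate a two-counter machine.

(1) Take the pattern `Succ[next]: tick(); next()`, where `tick` is static. Its rules carry no operation. A counter is a hook $f$, and its value is the number of ticks caused by calling it. To increment it, execute `f := Succ[f]`. To test and decrement it, execute

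```
first := true;  acc := zero;  f();  f := acc
```

Here `zero` is a hook that is never redirected, and `tick` is

```
if first then first := false else acc := Succ[acc]
```

Afterwards `first` is true iff the counter was $0$. Otherwise the counter has decreased by one.

(2) A counter is a register $x$, and a static address $\gamma$ represents $0$. To increment it, execute $y:=x$ and $x:=\mathsf{new}$, and add the current instances of
$$\langle p,x\rangle\to\langle p',y\rangle,\qquad\langle p',x\rangle\xrightarrow{x:=\mathsf{top}}\langle\mathit{done},\epsilon\rangle.$$
The initial phase contains $\langle p,\gamma\rangle\to\langle\mathit{zero},\epsilon\rangle$ and the second rule with head $\gamma$. The two counters use separate copies of these symbols.

To test and decrement the counter, redirect a hook to $x$ and call it in control point $p$. If $x$ holds $\gamma$, the call returns in $\mathit{zero}$. Otherwise it returns in $\mathit{done}$, with the predecessor in $x$. All allocations are made by the main program at level $0$. ∎

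## References

[1] T. Touili and X. Ye. Reachability analysis of self modifying code. ICECCS 2017. Expanded version: arXiv:1909.12626.

[2] T. Touili and X. Ye. LTL model checking of self modifying code. arXiv:1909.12635, 2019.

[3] T. Touili and X. Ye. CTL model checking of self modifying code. HAL hal-03034019, 2020.

[4] A. Bouajjani, J. Esparza and O. Maler. Reachability analysis of pushdown automata: application to model-checking. CONCUR 1997.

[5] I. Walukiewicz. Pushdown processes: games and model-checking. *Information and Computation* 164, 2001.

[6] M. Y. Vardi. Reasoning about the past with two-way automata. ICALP 1998.

[7] P. Godefroid and M. Yannakakis. Analysis of Boolean programs. TACAS 2013.

[8] S. Debray, K. Coogan and G. Townsend. On the semantics of self-unpacking malware code. Technical report, University of Arizona, 2008.

[9] G. Bonfante, J. Fernandez, J.-Y. Marion, B. Rouxel, F. Sabatier and A. Thierry. CoDisasm: medium scale concatic disassembly of self-modifying binaries with overlapping instructions. CCS 2015.

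[10] X. Ugarte-Pedrero, D. Balzarotti, I. Santos and P. G. Bringas. SoK: Deep packer inspection. IEEE Symposium on Security and Privacy, 2015.

[11] H. Cai, Z. Shao and A. Vaynberg. Certified self-modifying code. PLDI 2007.

[12] V. Arceri, M. Dalla Preda, R. Giacobazzi and I. Mastroeni. SEA: string executability analysis by abstract interpretation. arXiv:1702.02406, 2017.

[13] R. S. Rubinstein and J. N. Shutt. Self-modifying finite automata: an introduction. *Information Processing Letters* 56, 1995.

[14] A. S. Murawski, S. J. Ramsay and N. Tzevelekos. Reachability in pushdown register automata. *Journal of Computer and System Sciences* 87, 2017.

[15] N. Kobayashi. On decidable and undecidable extensions of simply typed lambda calculus. POPL 2025. arXiv:2411.06086.

[16] G. Boudol. Typing termination in a higher-order concurrent imperative language. *Information and Computation* 208, 2010.

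[17] S. Qadeer and J. Rehof. Context-bounded model checking of concurrent software. TACAS 2005.

[18] J. Engelfriet, H. J. Hoogeboom and B. Samwel. XML navigation and transformation by tree-walking automata and transducers with visible and invisible pebbles. arXiv:1809.05730, 2018.

[19] J. Engelfriet. Iterated stack automata and complexity classes. *Information and Computation* 95, 1991.

[20] T. Cachat and I. Walukiewicz. The complexity of games on higher order pushdown automata. arXiv:0705.0262, 2007.

[21] L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

[22] I. Walukiewicz. Model checking CTL properties of pushdown systems. FSTTCS 2000.

[23] A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.
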